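\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eg}{\epsilon_g}
\begin{document}

\title{A short proof of the learning curves of the clipped perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A teacher perceptron whose $N$ weights are drawn uniformly from $2L+1$ values
is learned from $\alpha N$ Gaussian examples by training a continuous student
and clipping it. We prove the decay laws that Rosen-Zvi and Kanter found for
this procedure. By rotational symmetry the continuous student is a multiple of
the teacher plus Gaussian noise, so the error after clipping is a Gaussian
tail. At fixed $L$, with $N\to\infty$ taken first, $\ln(1/\eg)$ grows like
$\alpha^2$ for on-line AdaTron learning and like $\alpha$ for Hebb learning.
For gradient descent with a smooth activation function it grows exponentially,
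provided that the continuous student converges to the teacher and this fixed
point is linearly stable. We verify that proviso for activations of positive
slope at small enough learning rates. The same argument locates the threshold
of perfect learning at fixed $L$ and large $N$, and gives the AdaTron curve
$\eg\sim3/(2\alpha)$ when $L$ diverges with $N$.
\end{abstract}
\maketitle

\section{Introduction}

Discrete weights are an obstacle to on-line learning, since they admit no
small updates \cite{KU}. One remedy is to train a continuous precursor and to
predict with its clipped version. For binary weights this was analyzed for the
Hebb rule \cite{VB,GM}, for a general precursor \cite{SBV} and for on-line
learning \cite{RZ}. A learning time of order $N\sqrt{\ln N}$ was later found
for a different algorithm with binary synapses \cite{Ba}.

Rosen-Zvi and Kanter \cite{RK} treated $2L+1$ weight values. Their main result
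is that clipping makes the on-line generalization error decay like
$\exp(-K\alpha^2)$ for a binary output and doubly exponentially for a
continuous one. Their derivation, the only one known to us, assumes that all
precursors with given overlaps are equally likely. A constrained average over
these vectors expresses two further order parameters as double sums of error
functions, and the sums are then combined and expanded near perfect learning.

The proof below needs neither the constrained average nor the formulas for
these order parameters. A symmetry describes the precursor exactly at every
$N$. After that we estimate one positive quantity, the mean square error of a
clipped weight, in which nothing cancels. Each learning rule enters only
through the cotangent of the angle between precursor and teacher. The symmetry
argument is known from high-dimensional regression; see \cite{EK} and
Lemma~2.1 of \cite{ZSC}. The equations of motion of the precursor are
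classical \cite{BR,BS}, and their validity was established in \cite{RU}. We
rederive what we need of them, so that nothing is taken from \cite{RK} except
the model.

In that model, detailed in Sec.~II, the inputs are standard Gaussian. The
teacher's weights are independent and uniform on $\{0,\pm1/L,\dots,\pm1\}$,
with mean square $T=(L+1)/(3L)$. The smallest distance between a clipping
limit and a weight value is $\delta>0$. We write $f\sim h$ for $f/h\to1$, and
$C$ for positive constants independent of $N$ and $\alpha$. We prove the
following, with $L$ fixed except in (e).

(a) In each scenario of (b) and (c), under the assumptions stated there, the
generalization error of the clipped student after $\lfloor\alpha N\rfloor$
examples converges in probability as $N\to\infty$, for every $\alpha>0$. Its
limit $\eg(\alpha)$ tends to zero as $\alpha\to\infty$.

(b) For a binary output and on-line AdaTron learning at unit rate, there is an
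absolute constant $\alpha_0>0$ such that
\begin{equation}
\eg\sim C\alpha^{-1/2}e^{-K(\alpha+\alpha_0)^2},\qquad
K=\frac{\delta^2}{9\pi^2T}.
\label{ada}
\end{equation}
For on-line gradient descent, let the activation $F$ be nonconstant with three
bounded continuous derivatives. Assume, as in \cite{RK}, that the precursor's
equations of motion converge to perfect learning and that this fixed point is
linearly stable. Then
\begin{equation}
\ln(1/\eg)\sim Ce^{\kappa\alpha},
\label{cont}
\end{equation}
where $\kappa$ is one of the positive rates $\kappa_1,\kappa_2$ of
Eq.~(\ref{rates}). If these coincide, the right side may carry a further
factor $1/\alpha$. The assumption holds whenever $F'>0$ and the learning rate
satisfies $0<\eta\sup F'^2<2$.

(c) For a binary output and batch Hebb learning,
\begin{equation}
\eg\sim C\alpha^{-1/4}e^{-\delta^2\alpha/(2\pi T)}.
\label{hebb}
\end{equation}

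(d) In these three scenarios set, respectively,
\begin{equation}
\alpha_f=\sqrt{\frac{\ln N}{2K}},\qquad
\alpha_f=\frac{\ln\ln N}{\kappa},\qquad
\alpha_f=\frac{\pi T\ln N}{\delta^2}.
\label{af}
\end{equation}
As $N\to\infty$, the probability that the clipped student equals the teacher
after $\lfloor\gamma\alpha_fN\rfloor$ examples tends to $1$ for fixed
$\gamma>1$ and to $0$ for fixed $0<\gamma<1$.

(e) If $L\to\infty$ with $N$, in particular if $L\ge\sqrt N$, the limit
$\eg(\alpha)$ for AdaTron learning exists and obeys the law of continuous
weights, $\eg\sim3/(2\alpha)$.

These statements correct some details of the preprint \cite{RK}. Limits placed
at the midpoints maximize $\delta$, and give
\[
K=\frac1{12\pi^2L(L+1)},\qquad \alpha_f=\pi\sqrt{6L(L+1)\ln N}.
\]
The scalings $K\propto1/L$ and $\alpha_f\propto\sqrt{L\ln(NL)}$ stated there
thus have the wrong dependence on $L$. Also, the prefactor $\alpha^{-1/2}$ is
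correct only if the shift $\alpha_0$ is kept.

Section II fixes the model. Section III reduces the error of the clipped
student to the angle of the precursor, and Sec.~IV computes this angle for a
binary output. Large depth and perfect learning are the subjects of Secs.~V
and VI. Section VII treats the continuous output, and Sec.~VIII lists what
remains open.

\section{The Model}

\subsection{The Architecture}

The teacher $W\in\mathbb R^N$ is drawn as above, and the inputs $\xi^\mu$ are
independent standard Gaussian vectors. The precursor is $J\in\mathbb R^N$. An
input $\xi$ produces the local fields
\[
y=W\cdot\xi/\sqrt N,\qquad x=J\cdot\xi/\sqrt N,
\]
and is labeled $F(y)$. For $F=\operatorname{sign}$, the generalization error
of a student is its probability of mislabeling a new input. This equals its
angle with $W$ divided by $\pi$. For smooth $F$ the error is half the mean
square difference between the two outputs.

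\subsection{Dynamics of the Weights}

On-line learning starts from weights $J_i^0$ that are independent centered
Gaussians of variance $Q_0>0$, independent of teacher and inputs. Each example
is used once:
\begin{equation}
J^{\mu+1}=J^\mu+g(x,y)\,\frac{\xi^\mu}{\sqrt N},\qquad
g=\begin{cases}
-x\,\mathbf 1\{xy<0\}&\text{(AdaTron)},\\
\eta\,[F(y)-F(x)]F'(x)&\text{(gradient descent, $\eta>0$)}.
\end{cases}
\label{update}
\end{equation}
In both cases $|g|\le C|x-y|$. Hebb learning takes
$J=\sum_\mu\xi^\mu\operatorname{sign}(y^\mu)$.

Fix one limit strictly between each two neighboring weight values. The limits
cut the line into $2L+1$ intervals. Let $c(v)$ be the weight value in the
interval that contains $v$, with any convention at the endpoints. The clipped
student is
\[
W_i^S=c(V_i),\qquad V=\sqrt{TN}\,J/|J|.
\]

\section{The Order Parameters}

Put $T_N=|W|^2/N$, $R=J\cdot W/N$ and $Q=|J|^2/N$, and let $\theta_N$ be the
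angle between $J$ and $W$. Brackets denote expectations, and $o_P(1)$ is a
quantity that tends to zero in probability as $N\to\infty$.

\subsection{The Precursor is a Noisy Teacher}

\emph{For all three rules and any number of examples, there is a standard
Gaussian vector $G$, independent of $W$, such that}
\begin{equation}
V=aW+\sigma G,\qquad a=\cos\theta_N+o_P(1),\qquad
\sigma=(1+o_P(1))\sqrt T\sin\theta_N .
\label{noise}
\end{equation}

To see this, fix $W$ and apply an orthogonal map $U$ with $UW=W$ to the
initial vector and to all inputs. Their joint law and all local fields are
unchanged, while $J$ becomes $UJ$. Hence the component of $J$ orthogonal to
$W$ has a uniformly distributed direction (chosen at random if the component
vanishes). On an enlarged probability space this direction is
$G_\perp/|G_\perp|$, where $G_\perp=G-(G\cdot W)W/|W|^2$. Therefore
\[
V=\sqrt{TN}\Big(\cos\theta_N\frac{W}{|W|}
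+\sin\theta_N\frac{G_\perp}{|G_\perp|}\Big).
\]
This is Eq.~(\ref{noise}), because $T_N/T\to1$, $|G_\perp|^2/N\to1$ and
$G\cdot W/|W|^2\to0$ in probability.

Suppose now that $\theta_N\to\theta\in(0,\pi)$ in probability. By
Eq.~(\ref{noise}) and the law of large numbers, the empirical law of the pairs
$(W_i,V_i)$ converges to the law of $(w,v)$, where
\begin{equation}
v=w\cos\theta+\sqrt T\,z\sin\theta .
\label{scalar}
\end{equation}
Here $w$ is a single teacher weight and $z$ is an independent standard
Gaussian. The function $c$ is bounded and $v$ almost surely avoids its jumps,
so the empirical second moments of $(W_i,W_i^S)$ converge to those of
$(w,c(v))$. The generalization error is a continuous function of these
moments. It therefore converges in probability to a number $\eg$ determined by
$\theta$.

\subsection{The Error is a Gaussian Tail}

Let $u=\cot\theta$ and $\Delta=\av{(c(v)-w)^2}$. \emph{As $\theta\to0$,}
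\begin{equation}
\Delta\sim\frac Cu\exp\Big(-\frac{\delta^2u^2}{2T}\Big),\qquad
\eg\sim\begin{cases}
\pi^{-1}\sqrt{\Delta/T}&\text{(binary output)},\\
\tfrac12\av{F'(y)^2}\,\Delta&\text{(smooth output)}.
\end{cases}
\label{tail}
\end{equation}

Indeed, if $k$ limits separate $v$ from $w$, then
$L^2(c(v)-w)^2=1+3+\dots+(2k-1)$. So $\Delta$ is a combination, with fixed
positive coefficients, of the probabilities that a given value $w$ is carried
across a given limit $t$. For small $\theta$ this probability is
$\Pr(z>s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$, where $s>0$ and
\[
Ts^2=\frac{(t-w\cos\theta)^2}{\sin^2\theta}
=(t-w)^2(1+u^2)+\frac{2tw}{1+\cos\theta}-w^2
=(t-w)^2u^2+\text{const}+o(1).
\]
The pairs with $|t-w|=\delta$ dominate, which proves the first formula.

Next write $c(v)=(1+\beta)w+\zeta$ with $\av{w\zeta}=0$. A nonzero error is at
least $1/L$ in size, so $T|\beta|\le\av{|c(v)-w|}\le L\Delta$, and
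$\av{\zeta^2}=\Delta-T\beta^2\sim\Delta$. For a binary output,
$\tan(\pi\eg)=\sqrt{\av{\zeta^2}/T}/(1+\beta)$. For a smooth output, the
limiting field of the clipped student is $(1+\beta)y$ plus an independent
centered Gaussian of variance $\av{\zeta^2}$, and we expand $F$ to first order
about $y$. This proves the second formula.

It remains to find $u$ as a function of $\alpha$.

\subsection{The Equations of Motion}

For on-line learning we use the standard equations
\begin{equation}
\dot R=\av{gy},\qquad \dot Q=\av{2gx+g^2},\qquad R(0)=0,\quad Q(0)=Q_0 .
\label{ode}
\end{equation}
The dot is $d/d\alpha$, and $(y,x)$ is centered Gaussian with second moments
$X=(T,R,Q)$. Secs.~IV and VII check two conditions: the right sides are
locally Lipschitz in $X$ on the set $\{T,Q>0,\ R^2\le TQ\}$, and the solution
stays in a compact part of this set. \emph{Under these conditions, the actual
overlaps $X^n=(T_N,R,Q)$ after $n=o(N\ln N)$ examples satisfy}
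\begin{equation}
\Pr\big(|X^n-X(n/N)|>N^{-1/3}\big)\to0 .
\label{track}
\end{equation}

The argument is the usual one \cite{RU,DN}. One example changes $R$ by $gy/N$
and $Q$ by $(2gx+g^2|\xi|^2/N)/N$. Stop when $d_\mu=|X^\mu-X(\mu/N)|$ first
exceeds $N^{-1/3}$. Until then, by the Cauchy--Schwarz inequality, the
increments have conditional variance $O(N^{-2})$, and their conditional means
are $1/N$ times the right sides of Eq.~(\ref{ode}) at $X^\mu$, up to
$O(N^{-3/2})$. By Doob's inequality, the largest accumulated fluctuation in $n$
steps is of order at most $\sqrt{\ln N/N}$ in probability, and so is $d_0$.
Thus, with probability tending to one,
\[
d_k\le N^{-2/5}+\frac CN\sum_{\mu<k}d_\mu
\]
for all $k\le n$ up to and including the stopping time. Gronwall's inequality
gives $d_k\le N^{-2/5}e^{Cn/N}=N^{-2/5+o(1)}$, so the process has not stopped
by step $n$.

\section{Binary Output}

\subsection{On-line Learning}

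Project the input on the plane of $J$ and $W$. Its polar angle is uniform and
independent of its radius $\rho$, and $\av{\rho^2}=2$. Mistakes occur in two
opposite wedges of opening $\theta$. In each of them $|x|=\sqrt Q\rho\sin\phi$
and $|y|=\sqrt T\rho\sin(\theta-\phi)$ with $0<\phi<\theta$, while $gy=|xy|$
and $2gx+g^2=-x^2$. With $I=\int_0^\theta\sin^2\phi\,d\phi$,
Eq.~(\ref{ode}) reads
\[
\dot R=\frac{\sqrt{TQ}}\pi(\sin^3\theta-2I\cos\theta),\qquad
\dot Q=-\frac2\pi QI .
\]
Both $\sin^3\theta$ and $I$ have bounded derivatives with respect to
$\cos\theta=R/\sqrt{TQ}$, which gives the Lipschitz condition. Moreover
$d(\cos\theta)/d\alpha=(\sin^3\theta-I\cos\theta)/\pi$. Divide by
$\sin^3\theta=3\int_0^\theta\sin^2\phi\cos\phi\,d\phi$ to obtain
\begin{equation}
\dot u=\frac2{3\pi}+h(\theta),\qquad
h(\theta)=\frac1{\pi\sin^3\theta}\int_0^\theta
\sin^2\phi\,(\cos\phi-\cos\theta)\,d\phi,\qquad u(0)=0 .
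\label{udot}
\end{equation}
On $(0,\pi/2]$ we have $0<h\le1/(3\pi)$, so $2\alpha/(3\pi)\le u\le\alpha/\pi$.
Then $I=O(\theta^3)$ is integrable in $\alpha$, and $Q$ decreases to a
positive limit. This gives the compactness condition, so Eq.~(\ref{track})
applies and $\theta_N\to\theta(\alpha)$.

As $\theta\to0$ we have $h\sim\theta^2/(15\pi)$. Hence $u\sim2\alpha/(3\pi)$
and $h\sim C/\alpha^2$. Integrating Eq.~(\ref{udot}), with
$\alpha_0=\frac{3\pi}2\int_0^\infty h\,d\alpha$, we find
\begin{equation}
u=\frac{2(\alpha+\alpha_0)}{3\pi}-\frac{C+o(1)}\alpha,\qquad
u^2=\frac{4(\alpha+\alpha_0)^2}{9\pi^2}+\text{const}+o(1).
\label{uada}
\end{equation}
Substitution in Eq.~(\ref{tail}) proves Eq.~(\ref{ada}).

\subsection{Clipped Hebbian Learning}

After $n=\lfloor\alpha N\rfloor$ examples, the component of $J$ along $W$ is a
sum of $n$ independent absolute values of standard Gaussians. It equals
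$(1+o_P(1))\,n\sqrt{2/\pi}$. The labels are independent of the input
components orthogonal to $W$. The rest of $J$ is therefore Gaussian with
variance $n$ in each of $N-1$ directions, and has length
$(1+o_P(1))\sqrt{nN}$. Thus
\begin{equation}
\cot\theta_N=(1+o_P(1))\sqrt{2\alpha/\pi},
\label{uhebb}
\end{equation}
whether $\alpha$ is fixed or grows with $N$. Substituting $u^2=2\alpha/\pi$ in
Eq.~(\ref{tail}) proves Eq.~(\ref{hebb}).

\section{Large Synaptic Depth}

Let $L\to\infty$ with $N$. For AdaTron learning the law of $\theta_N$ is the
same for every nonzero teacher, so its limit $\theta(\alpha)$ is unchanged.
Section III\,A applies with $w$ uniform on $[-1,1]$ and $T=1/3$ in
Eq.~(\ref{scalar}). The function $c$ is within $1/L$ of
$\tau(v)=\max(-1,\min(1,v))$. Hence $\pi\eg$ is the angle between $w$ and
$\tau(v)$ for the inner product given by expectation.

As $\theta\to0$, the ratio $(\tau(v)-w)/\theta$ tends to $\sqrt T z$ almost
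surely. It is bounded in absolute value by $|v-w|/\theta\le C(1+|z|)$, so it
also converges in mean square. Since $\av{zw}=0$ and $\av{w^2}=T$, we get
$\pi\eg\sim\theta\sim3\pi/(2\alpha)$. This proves (e). In this order of limits
the scale $L\approx\sqrt N$ plays no special role.

\section{Finite Systems and Perfect Learning}

Fix $L$ again, and let the number of examples grow so that, in probability,
\[
\theta_N\to0,\qquad
\frac{\delta\cot\theta_N}{\sqrt{2T\ln N}}\to\ell\in[0,\infty].
\]
Each weight value occupies a positive fraction of the sites. Among these sites
the largest and smallest $G_i$ are $\pm(1+o_P(1))\sqrt{2\ln N}$. By
Eq.~(\ref{noise}), the largest and smallest displacements $V_i-W_i$ among them
tend to $\pm\delta/\ell$. If $\ell>1$, no weight reaches a limit. If $\ell<1$,
a value at distance $\delta$ from a limit is carried across it at some site.
Hence
\begin{equation}
\Pr(W^S=W)\to1\quad\text{if }\ell>1,\qquad
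\Pr(W^S=W)\to0\quad\text{if }\ell<1 .
\label{perfect}
\end{equation}

Take $\alpha=\gamma\alpha_f$. For Hebb learning, Eq.~(\ref{uhebb}) gives
$\ell=\sqrt\gamma$. For AdaTron learning, $\alpha=o(\ln N)$ and
$\sin^2\theta(\alpha)\ge(\ln N)^{-C}\gg N^{-1/3}$. So Eq.~(\ref{track}) gives
$\cot\theta_N=(1+o_P(1))\,u(\alpha)$, and Eq.~(\ref{uada}) gives $\ell=\gamma$.
This proves (d) for a binary output.

\section{Continuous Unit}

For gradient descent, $gy$ and $2gx+g^2$ have two continuous derivatives of
polynomial growth. By Gaussian integration by parts, the derivatives of their
averages with respect to $X$ are constant multiples of averages of these
second derivatives. This gives the Lipschitz condition.

Write $x=(1+r)y+\sqrt q\,z$, where $r=R/T-1$, $q=Q-R^2/T$, and $z$ is a
standard Gaussian independent of $y$. Eq.~(\ref{ode}) becomes
\begin{equation}
\dot r=\av{gy}/T,\qquad \dot q=\av{2\sqrt q\,zg+g^2}.
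\label{rq}
\end{equation}
On bounded sets $\dot q\ge2q\av{\partial_xg}\ge-Cq$, so $q$ stays positive.
Let $m=\eta F'(y)^2$ and
\begin{equation}
\kappa_1=2\av{my^2}/T>0,\qquad \kappa_2=\av{m(2-m)},\qquad b=\av{m^2y^2}>0.
\label{rates}
\end{equation}
Since $g=-m(x-y)+O((x-y)^2)$, we have $\dot r=-\kappa_1r/2+O(r^2+q)$, and the
vector $P=(r^2,q)$ obeys
\begin{equation}
\dot P=MP+O(|P|^{3/2}),\qquad
M=\begin{pmatrix}-\kappa_1&0\\ b&-\kappa_2\end{pmatrix}.
\label{lin}
\end{equation}
The assumption in (b) means precisely that $P\to0$ and $\kappa_2>0$. It implies
the compactness condition, so $\theta_N\to\theta(\alpha)\in(0,\pi)$.

Both eigenvalues of $M$ are negative, so $P$ decays exponentially. The
remainder in Eq.~(\ref{lin}) can therefore be written as $B(\alpha)P$, with a
continuous, exponentially small matrix $B$. We use Levinson's theorem
\cite{CL} in this form: if $M$ has distinct real eigenvalues and
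$\int^\infty\|B\|\,d\alpha<\infty$, then every nonzero solution of
$\dot P=(M+B)P$ has an eigenvalue $\lambda$ for which $e^{-\lambda\alpha}P$
tends to a corresponding nonzero eigenvector. Because $b>0$, every eigenvector
of our $M$ has a nonzero second component. For $\kappa_1\ne\kappa_2$ we
conclude that
\begin{equation}
q\sim Ce^{-\kappa\alpha},\qquad
u^2=\frac{R^2}{Tq}\sim\frac Tq,\qquad\kappa\in\{\kappa_1,\kappa_2\}.
\label{ucont}
\end{equation}
If $\kappa_1=\kappa_2=\kappa$, then $Y=e^{-M\alpha}P$ solves a linear equation
with coefficients $O(\alpha^2\|B\|)$, and so tends exponentially fast to a
nonzero limit. Then $q=e^{-\kappa\alpha}(b\alpha Y_1+Y_2)$, which can differ
from Eq.~(\ref{ucont}) only by a factor $\alpha$.

Substitution in Eq.~(\ref{tail}) proves Eq.~(\ref{cont}) and completes (a). At
$\alpha=\gamma\kappa^{-1}\ln\ln N$ we have $u^2=(\ln N)^{\gamma+o(1)}$. As in
Sec.~VI, Eq.~(\ref{track}) transfers this to $\cot^2\theta_N$. Thus
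$\ell=\infty$ for $\gamma>1$ and $\ell=0$ for $\gamma<1$, and
Eq.~(\ref{perfect}) completes (d).

Finally, suppose that $F'>0$ and $\eta\sup F'^2<2$. Then $\kappa_2>0$, and
convergence follows from a familiar monotonicity argument (compare \cite{YS}).
By the mean value theorem $g=-\nu\,(x-y)$, with $0<\nu<2$ depending on $x$ and
$y$. So $D=\av{(x-y)^2}=Tr^2+q$ satisfies
\[
\dot D=-\av{\nu(2-\nu)(x-y)^2}.
\]
The right side is continuous in $(R,Q)$ and negative whenever $D>0$. The
solution is therefore bounded, exists for all $\alpha$, and has $D\to0$. This
completes (b).

The example of \cite{RK} is $F=\sin$ with $\eta=1$. There $m=\cos^2y$, so the
stability condition $\kappa_2>0$ holds. Convergence from the initial state is
seen in \cite{RK} by numerical integration. For this example it remains a
hypothesis here too. Some hypothesis of this kind is necessary, since $R$ stays
zero for an even $F$. The two eigenvalues computed in \cite{RK} are
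$-\kappa_1/2$ and $-\kappa_2$, evaluated at $T=1$. The first mode affects the
angle only through $r^2$, so it contributes the rate $\kappa_1$ to
Eq.~(\ref{cont}), rather than the $\kappa_1/2$ used there.

\section{Conclusions}

All the results rest on Eq.~(\ref{noise}). The tail of one noise coordinate
gives the learning curve, and the extremes of $N$ coordinates give the
threshold of perfect learning. The three decay laws reflect the quadratic,
exponential and linear growth of $\cot^2\theta$ under the three rules.

The symmetry requires isotropic inputs and a training rule that does not
consult the clipped weights, and we prove nothing when either fails. We have
also not treated limits in which $L$, $\alpha$ and $N$ diverge together, or
proved global convergence of the precursor for the sine activation.

\end{document}
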